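# Private Quasi-Concave Optimization over the Reals: Removing the Grid and Keeping the Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The private optimizer of Kaplan, Mansour, Stemmer and Tsfadia (NeurIPS 2020) fixes one coordinate at a time on a public grid. We ask whether its log-star error comes from the grid or from the coordinates, and show that it comes from the coordinates. Over all of $\mathbb R^d$ we obtain error $\approx d^{1.5}2^{O(\log^*V)}$, where $V$ is a ratio of volumes of level sets. The previous dependence on $V$ was logarithmic, and we prove that for $d\ge2$ every affine-equivariant optimizer has error $\Omega(\log V)$. We also solve linear feasibility and learn halfspaces over the reals at essentially the cost of doing so on a grid, with an affine-invariant condition number in place of the grid size.

## 1 Introduction

Many tasks in data analysis ask for a point in $\mathbb R^d$ that fits the records of many individuals, such as a separating hyperplane, a median, or a solution to constraints that the individuals contribute. When the records are sensitive, the point should reveal little about any one of them.

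**Definition 1.1** ([DMNS06]). A randomized algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private* if $\Pr[\mathcal A(S)\in Y]\le e^\varepsilon\Pr[\mathcal A(S')\in Y]+\delta$ for all neighboring inputs $S,S'$ and all events $Y$. Two datasets are neighbors if they differ in one entry.

These tasks are unchanged by an affine change of variables. The most accurate private algorithms for them, however, rely on a coordinate system and on a grid fixed in advance. We study how much of this structure privacy requires.

### 1.1 Existing Results

Throughout the introduction we omit the privacy and confidence parameters, and $\approx$ hides logarithmic factors in the dimension and the number of records.

Privately finding a point between the smallest and largest of numbers from $\{1,\dots,X\}$ requires $\Omega(\log^*X)$ records [BNSV15]. Hence no bound holds uniformly over the reals. On the positive side, algorithm RecConcave [BNS13] optimizes a low-sensitivity quasi-concave function on this domain with error $2^{O(\log^*X)}$, and the optimal error is $\tilde\Theta(2^{\log^*X})$ [CLNSS23].

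Beimel et al. [BMNS19] applied RecConcave one coordinate at a time. Kaplan et al. [KMST20] made this a general method: they *convexify* a function, replacing each superlevel set by its convex hull, and optimize the result with error $\approx d^{1.5}2^{O(\log^*X)}$. For a feasible system of linear constraints with integer coefficients bounded by $X$, their output violates $\approx d^{2.5}2^{O(\log^*X)}$ constraints. For learning halfspaces, later work achieved sample complexity $\tilde O(d^{5.5}\log^*X)$ [NTY25] and then $\tilde O(d^{2.5}\log^*X)$ [KT26]. All of these algorithms need public finite domains that contain exact maximizers. This is Requirement 3.6 of [KMST20], whose authors regard it as unavoidable for coordinate-wise methods.

A second approach needs no grid. It runs the exponential mechanism with respect to Lebesgue measure on one level set, after a private test on volumes [BGSUZ21, LKO22]. This algorithm commutes with every affine map. Its error is $O(\log V)$, where $V$ is the ratio between the volumes of an outer and an inner level set.

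### 1.2 Our Results

Convexification commutes with affine maps, but the algorithm that optimizes it does not. That algorithm uses two things that the exponential mechanism does without.

**Question 1.2.** Is the improvement from $\log$ to $\log^*$ due to the grid, or to the choice of ordered coordinates?

An *optimizer* is an algorithm that sees the data only through the level sets of the objective, as both approaches above do. We show first that it needs no grid. Our definition of $V$ (Definition 2.2) also covers lower-dimensional level sets, and is finite whenever the relevant sets are nonempty and bounded.

**Theorem 1.3** (Removing the Grid, Informal). *There is a private optimizer for quasi-concave functions on $\mathbb R^d$ with error $\approx d^{1.5}2^{O(\log^*V)}$. It needs no information about the location, scale or orientation of the level sets.*

Nested intervals with endpoints in $\{1,\dots,X\}$ have $V\le X$, so by [CLNSS23] an exponential dependence on $\log^*V$ is necessary. We show next that the coordinates cannot be removed.

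**Theorem 1.4** (Keeping the Coordinates, Informal). *For $d\ge2$, the optimal error of a private optimizer that commutes with affine maps is $\Theta(\log V)$ as $V\to\infty$.*

Thus the problem and the guarantee of Theorem 1.3 are both affine-invariant, yet every algorithm achieving that guarantee must break the symmetry. We also determine which symmetries can be kept (Theorem 5.4).

**The Linear Feasibility Problem.** For linear constraints we can handle unbounded regions as well. Call a finite family of nonzero vectors *$\kappa$-balanced* if they can be rescaled so that, in every minimal linear dependency among them, any two nonzero coefficients have absolute ratio at most $\kappa$. The least such $\kappa$ is the optimal circuit imbalance of [DHNV20]. A system $\langle a_i,x\rangle\ge b_i$ is $\kappa$-balanced if the vectors $(a_i,-b_i)$ together with $(0,\dots,0,1)$ are.

This property depends only on the arrangement of hyperplanes up to affine equivalence. Every real system has it for some $\kappa$. By Cramer's rule, integer coefficients bounded by $X$ give $\kappa\le(d+1)!\,X^{d+1}$.

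**Theorem 1.5** (Linear Feasibility, Informal). *Private linear feasibility for $\kappa$-balanced real systems reduces to the integer problem with $\log^*X\approx\log^*\kappa$, at a cost of $\approx d$ additional violated constraints. In particular, one can privately satisfy all but $\approx d^{2.5}2^{O(\log^*\kappa)}$ constraints.*

**Theorem 1.6** (Learning Halfspaces, Informal). *Halfspaces over $\mathbb R^d$ can be learned privately and properly from $\tilde O(d^{2.5}\log^*\kappa)$ examples $x_i$, provided that the vectors $(x_i,1)$ are $\kappa$-balanced with high probability.*

For example, the bound of [KT26] continues to hold when the examples lie on an arbitrary affine image of the integer grid, and that image is unknown to the learner. We do not improve the exponent of $d$ on a public grid. Our algorithms use exact real arithmetic, and we do not bound their running time.

**Our Technique.** The level sets determine an ellipsoid, and a grid aligned with it would suffice. However, one record can distort this ellipsoid by a huge factor. After fixing an order of coordinates, we can describe the distortion by a *triangular* affine map. We construct noise whose distribution is almost invariant under all such maps of a given size. The noise is doubly exponential in $d$, but this is nearly free inside a $\log^*$. No comparable noise exists for the full affine group, and this gives the lower bound.

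### 1.3 Other Related Work

Our noise is an explicit form of the classical almost invariant (Følner) measures of solvable groups. The contrast between the triangular and general linear groups is familiar from covariance estimation [JS61]. Chen and Cherapanamjeri [CC23] study the cost of affine equivariance without privacy. Noise that masks a small multiplicative change in a covariance matrix appears in [AL22]. Aliakbarpour et al. [ASSU23] privately find interior points on the real line under a moment condition, and suggest seeking mild conditions for halfspaces. We also build on private selection of flats [KSS20] and spans [KMMST24, MY26], and on the idea from [KMMST24] of solving a relaxed system and then treating its nearly tight constraints as equations.

## 2 Preliminaries

**Notations.** Let $\mathbb B$ be the Euclidean unit ball, and let $d_{TV}$ denote total variation distance. Ellipsoids are full-dimensional. Two ellipsoids are *$\Lambda$-close* if each lies in the dilation of the other by $\Lambda$ about its center. A *flag* is a maximal nested sequence of linear subspaces of $\mathbb R^d$. Affine maps act on flags through their linear parts. The standard flag $F_0$ consists of the subspaces $\{x_1=\dots=x_i=0\}$, and the invertible matrices preserving it are the lower triangular ones. We assume $V,\kappa,\Lambda\ge2$.

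### 2.1 Preliminaries from Differential Privacy

We use basic composition and group privacy freely. In the upper bounds, $\varepsilon,\delta\le1/2$, and $\delta$ also bounds the failure probability; for failure probability $\beta<\delta$, replace $\delta$ by $\beta$. We prove $(O(\varepsilon),O(\delta))$-privacy and failure probability $O(\delta)$, and the statements follow by rescaling the parameters. An algorithm may return $\bot$, and does so if a subroutine does.

Throughout, $k=\lceil2\ln(4/\delta)/\varepsilon\rceil$. We use the following form of propose-test-release [DL09].

**Lemma 2.1.** *Let $q$ be a sensitivity-1 function with values in $\{0,1,\dots,\infty\}$. Suppose $\mathcal M$ satisfies the inequality of Definition 1.1 for all neighbors that both have $q\le k$. Draw $Z$ from the Laplace distribution of scale $1/\varepsilon$ conditioned on $|Z|<k/2$. Run $\mathcal M$ if $q+Z<k/2$, and return $\bot$ otherwise. This algorithm is $(2\varepsilon,2\delta)$-private, and it always runs $\mathcal M$ when $q=0$.*

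*Proof.* The truncated Laplace mechanism is $(\varepsilon,\delta)$-private (see [ASSU23, Lemma 2.3]). If both neighbors have $q\le k$, apply composition. Otherwise both have $q\ge k$, and both outputs are $\bot$. ∎

### 2.2 Chains and the RecConcave Paradigm

**Definition 2.2.** A *chain* is a sequence $K=(K_0\subseteq K_1\subseteq\cdots)$ of possibly empty convex subsets of $\mathbb R^d$. Chains $K,K'$ are *neighbors* if $K_t\subseteq K'_{t+1}$ and $K'_t\subseteq K_{t+1}$ for all $t$. For an integer $T\ge1$, a chain is *$(T,V)$-conditioned* if $K_0\ne\emptyset$, the set $K_T$ is bounded, and
$$\operatorname{vol}(K_T\cap\operatorname{aff}K_t)\le V\operatorname{vol}(K_t)\qquad\text{for all }t\le T.$$
Here volume is measured in the affine hull $\operatorname{aff}K_t$, and a point has volume 1 in its own hull. An optimizer takes a chain as input. It has *error $T$ at condition $V$* if, on every $(T,V)$-conditioned chain, it returns a point of $K_T$ except with the allowed failure probability. Privacy is required on all chains.

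If $K_0$ is full-dimensional, the condition reads $\operatorname{vol}K_T\le V\operatorname{vol}K_0$. A sensitivity-1 function $f(S,x)$ and a public target value $r$ give the chain
$$K_t=\operatorname{conv}\{x:f(S,x)\ge r-t\}.\tag{1}$$
Neighboring datasets give neighboring chains. On $K_T$, the convexification of $f$ is at least $r-T$.

**Proposition 2.3** (from [KMST20]). *For every finite $G\subset\mathbb R^d$ there is an $(\varepsilon,\delta)$-private algorithm on chains that, whenever $K_0\cap G\ne\emptyset$, returns a point of $K_{T_G}$ with probability $1-\delta$. Here $T_G=d^{1.5}2^{O(\log^*|G|)}\operatorname{polylog}(d/\delta)/\varepsilon$.*

*Proof.* Theorem 3.7 of [KMST20], with $\Delta=1$ and $\alpha=1/2$, says the following. Let $f$ be quasi-concave with sensitivity 1. Suppose that for each prefix of coordinates there is a public set of at most $\tilde X$ values that always contains the next coordinate of a best completion. If $\max f=T\ge d^{1.5}2^{O(\log^*\tilde X)}\operatorname{polylog}(d/\delta)/\varepsilon$, then one can privately find $x$ with $f(x)\ge T/2$, with probability $1-\delta$.

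Take $f(x)=\max\{0,T_G-L(x)\}$, where $L(x)=\min\{t:x\in\operatorname{conv}(K_t\cap G)\}$. Every positive superlevel set is the hull of a subset of $G$. Taking one value from the relevant slice of each such hull, and one default value, gives $\tilde X\le2^{|G|}$. ∎

### 2.3 Ellipsoids

For a convex set $K$ of finite positive volume, let $E(K)$ be the largest ellipsoid in its closure. The map $E$ commutes with invertible affine maps. By John's theorem, $K$ lies in the $d$-fold dilation of $E(K)$.

**Fact 2.4.** *If $U\supseteq K$ is convex and $\operatorname{vol}U\le V\operatorname{vol}K$, then $U$ lies in the dilation of $E(K)$ by $2d^{d+1}V$.*

*Proof.* Assume $E(K)=\mathbb B$, and let $\omega_j$ be the volume of the $j$-dimensional unit ball. For $y\in U$, consider the cone with apex $y$ over $\mathbb B\cap y^\perp$. Its volume is $\|y\|\omega_{d-1}/d$, and it is at most $\operatorname{vol}U\le Vd^d\omega_d\le2Vd^d\omega_{d-1}$. ∎

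## 3 Choosing a Grid Privately

We first construct the noise. Given $\Lambda$ and $\delta$, let $a=2d^2\Lambda/\delta$ and $a_i=3^ia$. Let $\mu$ be the distribution on $\mathbb R^d$ with independent coordinates $\xi_i=\pm e^{U_i}$, where the sign is uniform and $U_i$ is uniform in $[a_i,2a_i]$.

**Claim 3.1.** *Let $h(x)=Hx+c$, where $H$ is lower triangular, all entries of $H$ and $c$ have absolute value at most $\Lambda$, and $|H_{ii}|\ge1/\Lambda$. Then $d_{TV}(h\mu,\mu)\le\delta/(2d)$.*

*Proof.* The first $i-1$ coordinates of $h(\xi)$ and those of $\xi$ determine each other. Conditioned on them, $h(\xi)_i=H_{ii}(\xi_i+z)$ for a constant $z$. Since $e^a\ge d\Lambda^2$,
$$|z|\le d\Lambda^2e^{2a_{i-1}}\le e^{a_i}.$$
The density of $\xi_i$ equals $1/(2a_i|x|)$ on two intervals, and its variation as a function on $\mathbb R$ is $2e^{-a_i}/a_i$. So adding $z$ changes the law of $\xi_i$ by at most $1/a$ in total variation. Multiplying $\xi_i$ by $H_{ii}$ shifts $U_i$ by at most $\ln\Lambda$, which changes its law by at most $(\ln\Lambda)/a$. By the triangle inequality, each conditional law is within $(1+\ln\Lambda)/a\le\Lambda/a$ of the law of $\xi_i$. Now sum over the $d$ coordinates. ∎

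**Lemma 3.2.** *For all $d,\Lambda,\delta$ there are an integer $N$ with $\log^*N\le\log^*(d\Lambda/\delta)+O(1)$ and a randomized map $\operatorname{Frame}(F,E)$ as follows. It takes a flag and an ellipsoid and returns an invertible affine map $\varphi$ of $\mathbb R^d$, such that:*

1. *$\operatorname{Frame}(gF,gE)$ is distributed as $g\circ\operatorname{Frame}(F,E)$, for every invertible affine $g$.*
2. *If $E,E'$ are $\Lambda$-close, then $d_{TV}(\operatorname{Frame}(F,E),\operatorname{Frame}(F,E'))\le\delta$.*
3. *With probability $1-\delta$, the ellipsoids $\varphi(\mathbb B)$ and $E$ are $N$-close.*

*Proof.* By Gram–Schmidt there is an affine map $g_E$ with $g_E(\mathbb B)=E$ and $g_EF_0=F$. It is unique up to changing the signs of input coordinates, which preserves $\mu$. Draw $p_0,\dots,p_d$ independently from $\mu$. Let $\psi(x)=p_0+\sum_ix_i(p_i-p_0)$, which is almost surely invertible, and return $\varphi=g_E\circ\psi$. Item 1 follows from the uniqueness of $g_E$.

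For Item 2, let $h=g_E^{-1}g_{E'}$. It preserves $F_0$, and $h(\mathbb B)$ is $\Lambda$-close to $\mathbb B$. So its translation has length at most $\Lambda$, and its linear part is lower triangular with singular values in $[1/\Lambda,\Lambda]$. The diagonal entries are eigenvalues, so Claim 3.1 applies to $h$. Replacing $E$ by $E'$ amounts to replacing each $p_i$ by $h(p_i)$, at a total cost of $(d+1)\delta/(2d)\le\delta$.

For Item 3, let $A=2\sqrt d\,e^{2a_d}$ and $\sigma=\delta/(d^{1.5}(2A)^d)$. Given $p_0$, the vectors $p_i-p_0$ are independent, have length at most $A$, and have density at most 1. If their least singular value is below $\sigma$, then one of them is within $\sqrt d\sigma$ of the span of the others. This has probability at most $d\cdot2\sqrt d\sigma(2A)^{d-1}\le\delta$. Otherwise $\psi(\mathbb B)$ and $\mathbb B$ are $N$-close for $N=\lceil2dA/\sigma\rceil$. Finally, $\log\log N=O(d+\log(\Lambda/\delta))$. ∎

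## 4 Optimizing over the Reals

### 4.1 A Reduction to Full Dimension

**Claim 4.1.** *For some $T_1=O(d\log(d/\delta)/\varepsilon)$ there is an $(\varepsilon,\delta)$-private algorithm that commutes with invertible affine maps and has the following guarantee. If $K_0\neq\emptyset$, then with probability $1-\delta$ it returns $\operatorname{aff}K_t$ for some $t\le T_1$.*

*Proof.* The score $s(A)$ of a nonempty flat $A$ is the number of $t\le T_1$ with $\operatorname{aff}K_t=A$. At most $d+1$ flats have positive score. Give each of them weight $e^{\varepsilon s(A)}$, give $\bot$ weight $(d+1)e^{2\varepsilon}/\delta$, and sample in proportion to the weights.

**Utility.** Some flat has score at least $T_1/(d+1)$. For a suitable $T_1$, the probability of $\bot$ is therefore at most $\delta$.

**Privacy.** If $\operatorname{aff}K_t=A$ for $i\le t\le j$, then a neighbor has $\operatorname{aff}K'_t=A$ for $i<t<j$. So scores change by at most 2. The flats available under only one of the chains have total weight at most $\delta$ times that of $\bot$. All other weights change by a factor of at most $e^{2\varepsilon}$. ∎

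### 4.2 The Algorithm

Let $\Lambda=2d^{d+1}V$, take $N$ from Lemma 3.2, and let $G=\frac1{dN}\mathbb Z^d\cap N\mathbb B$. In a flat of smaller dimension we use the corresponding smaller grid, and $T_G$ denotes a bound valid for all these grids. Put $T_2=2k+2+T_G$.

Let $q(K)$ be the least $j\in\{0,\dots,k\}$ such that
$$0<\operatorname{vol}K_j\quad\text{and}\quad\operatorname{vol}K_{T_2-j}\le V\operatorname{vol}K_j<\infty,$$
and let $q(K)=k+1$ if there is none. If $j<k$ satisfies this for $K$, then $j+1$ satisfies it for every neighbor. So $q$ has sensitivity 1.

> **Algorithm $\mathcal A_{\rm Optimize}(F,K)$**
>
> (i) Obtain a flat $A$ by Claim 4.1. If it is a point, return it. Otherwise work inside $A$: replace $K_t$ by $K_{T_1+t}\cap A$, and replace $F$ by its intersections with the direction space of $A$.
>
> (ii) Perform the test of Lemma 2.1 with $q$.
>
> (iii) Draw $\varphi\sim\operatorname{Frame}(F,E(K_{k+1}))$.
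>
> (iv) Run Proposition 2.3 with $G$ on the chain $(\varphi^{-1}K_{k+1+t})_{t\ge0}$, obtaining $x$. Return $\varphi(x)$.

**Theorem 4.2** (Restatement of Theorem 1.3). *For every flag $F$, algorithm $\mathcal A_{\rm Optimize}(F,\cdot)$ is $(\varepsilon,\delta)$-private. With failure probability $\delta$, its error at condition $V$ is*
$$T=d^{1.5}\,2^{O(\log^*V)}\operatorname{polylog}(d/\delta)/\varepsilon.$$
*Moreover, $\mathcal A_{\rm Optimize}(gF,gK)$ is distributed as $g\,\mathcal A_{\rm Optimize}(F,K)$ for every invertible affine $g$.*

*Proof.* Take $T=T_1+T_2$. Since $\log^*|G|\le\log^*(dV/\delta)+O(1)$, this has the stated size.

**Utility.** Suppose the input is $(T,V)$-conditioned and Step (i) succeeds. The new chain has $\operatorname{vol}K_0>0$ and $\operatorname{vol}K_{T_2}\le V\operatorname{vol}K_0<\infty$, so $q=0$ and the test passes. With probability $1-\delta$, the ellipsoid $\varphi^{-1}E(K_{k+1})$ lies in $N\mathbb B$ and contains a ball of radius $1/N$. Its interior then contains a point of $G$. By Proposition 2.3, with probability $1-\delta$ the output lies in the new $K_{k+1+T_G}$, and hence in the original $K_T$.

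**Privacy.** Fix the output of Step (i). The new chains $K,K'$ are still neighbors, and by Lemma 2.1 we may assume that both have $q\le k$. Both $K_{k+1}$ and $K'_{k+1}$ contain $K_k$ and lie in $K_{k+2}$. Also $\operatorname{vol}K_{k+2}\le V\operatorname{vol}K_k$. By Fact 2.4, the ellipsoids $E(K_{k+1})$ and $E(K'_{k+1})$ are $\Lambda$-close, so Step (iii) costs $(0,\delta)$. For each fixed $\varphi$, Step (iv) is $(\varepsilon,\delta)$-private.

The last assertion follows from Claim 4.1, the affine invariance of $q$, and Item 1 of Lemma 3.2. ∎

Applied to the chain (1), the theorem optimizes the convexification of any sensitivity-1 function. The bound $V$ replaces the public domains of [KMST20].

## 5 Optimizing Without Coordinates

Let $H$ be a group of invertible matrices. An optimizer $\mathcal A$ is *$H$-equivariant* if $\mathcal A(gK)$ is distributed as $g\mathcal A(K)$ for every affine $g$ with linear part in $H$, where $g\bot=\bot$. It is *affine-equivariant* if this holds for $H=GL_d(\mathbb R)$.

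In the lower bounds we assume $\varepsilon\le1$, $\delta\le\varepsilon/50$, and failure probability at most $1/2$. Let $r=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$.

**Claim 5.1.** *If $K_t\subseteq K'_{t+r}$ and $K'_t\subseteq K_{t+r}$ for all $t$, then every $(\varepsilon,\delta)$-private optimizer satisfies $\Pr[\mathcal A(K')\in Y]\le e\Pr[\mathcal A(K)\in Y]+0.06$ for all $Y$.*

*Proof.* The chains $(K_{t+j}\cap K'_{t+r-j})_t$, for $j=0,\dots,r$, form a path of neighbors from $K$ to $K'$. Apply group privacy, noting that $re\delta<0.06$. ∎

**Theorem 5.2** (Theorem 1.4, lower bound). *For $d\ge2$, an affine-equivariant $(\varepsilon,\delta)$-private optimizer with error $T$ at condition $V$ has $T>(\ln V)/(4\varepsilon)$.*

*Proof.* Let $a=(\ln V)/(2T)$, and suppose for contradiction that $ar\ge1$. Let $\mathbb D$ be the unit disk, and consider the $(T,V)$-conditioned chain
$$K_t=e^{at}\mathbb D\times[0,1]^{d-2}.$$
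Let $\nu$ be the law of the first two output coordinates, omitting the outcome $\bot$. Its mass is at least $1/2$. Rotations of the plane preserve $K$, so they preserve $\nu$.

Translate $K$ by a unit vector $z$ of the plane. Since $e^{ar}\ge e$, Claim 5.1 applies, and equivariance gives $\nu(\{0\})\le e\nu(\{z\})+0.06$. Rotation invariance gives $\nu(\{z\})=0$. Hence $p=\nu(\mathbb R^2\setminus\{0\})\ge0.44$.

The double cone $C_\theta=\{x\ne0:|x_2|\le|x_1|\tan\theta\}$ has mass $2\theta p/\pi$. The map $g=\operatorname{diag}(e,1/e,1,\dots,1)$ sends $C_{\pi/4}$ to $C_\theta$, where $\theta=\arctan e^{-2}\le e^{-2}$. Claim 5.1 also applies to $K$ and $gK$, and gives
$$\frac p2\le e\cdot\frac{2e^{-2}p}{\pi}+0.06.$$
This forces $p<0.23$, a contradiction. Therefore $ar<1$, that is, $T>r(\ln V)/2$. ∎

The approach of [BGSUZ21] gives the matching upper bound. We include the argument in our notation.

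**Proposition 5.3.** *There is an affine-equivariant $(\varepsilon,\delta)$-private optimizer with error $O((\log V+d\log(d/\delta))/\varepsilon)$ at condition $V$.*

*Proof.* Take $T_2=2k+\lceil\ln(V/\delta)/\varepsilon\rceil$, and let $L(x)=\min\{t:x\in K_t\}$. Replace Steps (iii) and (iv) by sampling from the density proportional to $e^{-\varepsilon L(x)}$ on $K_{T_2-k}$. This uses no flag, and the output lies in $K_{T_2}$.

If $q\le k$, the layer $L=T_2-k$ has probability at most $Ve^{-\varepsilon(T_2-2k)}\le\delta$. Every other point of the support also lies in the support for a neighbor, and its weight changes by a factor of at most $e^\varepsilon$. This gives the privacy inequality with parameters $(2\varepsilon,2\delta)$ for neighbors with $q\le k$, which suffices for Lemma 2.1. ∎

Finally, a group of symmetries is compatible with error $o(\log V)$ only if it permits choosing a random flag before seeing the data.

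**Theorem 5.4.** *If $H$ preserves a probability distribution on flags, then some $H$-equivariant private optimizer has the error of Theorem 4.2. Otherwise there is $c_H>0$ such that every $H$-equivariant $(\varepsilon,\delta)$-private optimizer has error at least $c_H(\ln V)/\varepsilon$ at condition $V$.*

For the first part, draw $F$ from that distribution and run $\mathcal A_{\rm Optimize}(F,\cdot)$. The second part is proved in Appendix A.1. The first case includes the similarity and triangular groups. For closed $H$ it is equivalent to amenability [Moo79], a fact we do not use.

## 6 The Linear Feasibility Problem

A linear system may have unbounded level sets, so we obtain the ellipsoid from its rows instead. Two difficulties arise. The rows come with arbitrary scales, and one row may be all that ties together the scales of two groups of rows. Also, rounding may destroy a feasible region that has no interior. We address both with the following tool. Throughout, $D=d+1$.

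### 6.1 Releasing a Stable Closure

Let $\mathcal F$ be a family of sets such that every finite dataset $S$ is contained in a smallest member $\operatorname{cl}(S)\in\mathcal F$. We say that $\mathcal F$ has *height* at most $h$ if some function $\rho:\mathcal F\to\{0,\dots,h\}$ strictly increases under proper inclusion. A member $C$ is *stable* in $S$ if it remains the closure of $S\cap C$ after deleting any $2k+1$ or fewer entries.

**Lemma 6.1.** *There is an $(\varepsilon,\delta)$-private algorithm that, given $n$ entries, returns the closure $C$ of a subset of them. With probability $1-\delta$, the set $C$ is stable and contains all but $O(h\log(n/\delta)/\varepsilon)$ entries.*

The proof is in Appendix A.2. For the family of subspaces of $\mathbb R^D$, a loss of this order is already known [MY26].

We need one more family. A *splitting* is a union $W_1\cup\dots\cup W_c$ of nonzero subspaces whose sum is direct. Recall that a finite family of nonzero vectors divides into *components*: two distinct entries are in the same component exactly when some minimal dependency involves both. The spans of the components form a direct sum.

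A minimal dependency among vectors in a splitting lies within a single $W_j$. So the union of the spans of the components is the smallest splitting containing the family. If one splitting is contained in another, then each subspace of the first lies in a subspace of the second. Hence $\rho=\sum_j(2\dim W_j-1)$ strictly increases under proper inclusion, and splittings have height at most $2D$.

### 6.2 Preconditioning the Rows

A family of unit vectors is *$N$-regular* if each linearly independent subfamily has least singular value at least $1/N$.

**Lemma 6.2.** *There are an integer $N$ with $\log^*N\le\log^*(D\kappa/\delta)+O(1)$ and an $(\varepsilon,\delta)$-private algorithm as follows. Given a $\kappa$-balanced family $S$ of $n$ vectors in $\mathbb R^D$, with probability $1-\delta$ it returns a splitting $C$ and an invertible matrix $M$ such that:*

1. *$C$ contains all but $O(D\log(n/\delta)/\varepsilon)$ entries of $S$.*
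2. *The vectors $Mv/\|Mv\|$, for $v\in S\cap C$, are $N$-regular.*

*Proof.* Release $C=W_1\cup\dots\cup W_c$ by Lemma 6.1, and fix a basis $B_0$ of the orthogonal complement of its span. Call a dataset $R$ of size $n$ *good* if $C$ is stable in $R$ and $R\cap C$ is $\kappa$-balanced.

For each good $R$, fix a scaling of $R\cap C$ that witnesses balance, and choose a basis $B_j$ of each $W_j$ from the scaled vectors. Multiplying all vectors in one $W_j$ by a common factor preserves balance. We may therefore assume that each $B_j$ spans a parallelepiped of unit volume. Let $B(R)$ be the matrix $[B_0,B_1,\dots,B_c]$. We will use the following consequence of balance.

$(*)$ When a scaled vector is written in terms of linearly independent scaled vectors, its coefficients are at most $\kappa$ in absolute value.

Let $q(S)$ be the Hamming distance from $S$ to a nearest good dataset $R(S)$, or $\infty$ if there is none. Perform the test of Lemma 2.1. Then draw $\varphi\sim\operatorname{Frame}(F_0,B(R(S))\mathbb B)$ with $\Lambda=D^4\kappa^6$, and let $M$ be the inverse of its linear part.

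**Utility.** If $S$ is balanced and $C$ is stable, then $q(S)=0$ and $R(S)=S$. Write $B=B(S)$. By Lemma 3.2, with probability $1-\delta$ the singular values of $MB$ lie in $[1/N_1,N_1]$, where $N_1$ is the integer in that lemma.

Any independent subfamily of the scaled vectors extends, using further scaled vectors and $B_0$, to a basis $Q$ of $\mathbb R^D$. By $(*)$, both $B^{-1}Q$ and its inverse have norm at most $D\kappa$. So the singular values of $MQ$ lie in $[(D\kappa N_1)^{-1},D\kappa N_1]$. After normalizing the columns, the least singular value is at least $(D\kappa N_1)^{-2}$, and deleting columns cannot decrease it. Take $N=\lceil(D\kappa N_1)^2\rceil$.

**Privacy.** Fix $C$, and let $S,S'$ be neighbors with $q\le k$. Then $R=R(S)$ and $R'=R(S')$ differ in at most $2k+1$ entries. By stability, their common entries in $W_j$ span $W_j$ and form a single component.

For such an entry $i$, let $s_i$ be the ratio between its two scalings. Any two of these entries occur in a common minimal dependency, which is balanced under both scalings. Hence $|s_i/s_{i'}|\le\kappa^2$.

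Choose a basis of $W_j$ among the common entries, and let $Q,Q'$ be its two scaled versions. By $(*)$ and the last bound, the three changes of basis in
$$B_j\to Q\to Q'\to B'_j$$
have condition numbers at most $(D\kappa)^2$, $\kappa^2$ and $(D\kappa)^2$. Their product has determinant $\pm1$ by our normalization, so its singular values lie in $[1/\Lambda,\Lambda]$. This holds for every $j$, so $B(R)\mathbb B$ and $B(R')\mathbb B$ are $\Lambda$-close. Privacy follows from Lemmas 3.2 and 2.1. ∎

### 6.3 The Algorithm

Write the constraints as $\langle v_i,(x,1)\rangle\ge0$ for $i=1,\dots,n$, and let $v_0=(0,\dots,0,1)$. Zero rows are replaced by $v_0$. With $N$ from Lemma 6.2, set
$$J=\lceil n/\delta\rceil,\qquad\eta_j=(2DN)^{j-J},\qquad X_0=2DN/\eta_0,\qquad X=2X_0.$$

Let $\mathcal A_{\rm Grid}$ be any $(\varepsilon,\delta)$-private algorithm for systems of $(2d+1)n$ constraints in $d$ variables with integer coefficients bounded by $X$. Suppose that on feasible systems, with probability $1-\delta$, it violates at most $\ell$ constraints.

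> **Algorithm $\mathcal A_{\rm RealFeasibility}$**
>
> (i) Apply Lemma 6.2 to $v_1,\dots,v_n$ together with $n$ copies of $v_0$. Replace each row outside $C$ by $v_0$. Put $u_i=Mv_i/\|Mv_i\|$, after rotating $M$ so that $u_0=(0,\dots,0,1)$.
>
> (ii) Let $\tilde u_i$ be a nearest integer vector to $X_0u_i$. Run $\mathcal A_{\rm Grid}$ on the $n$ constraints $\langle\tilde u_i,(x,1)\rangle\ge-DN$, together with $n$ copies of each constraint $\pm x_j\ge-N$. Let $\tilde z=(\tilde x,1)$, where $\tilde x$ is the output.
>
> (iii) Choose $j$ uniformly from $\{0,\dots,J-1\}$. Call $u_i$ *tight* if $|\langle u_i,\tilde z\rangle|\le\eta_j$. Replace the other rows by $0$, and apply Lemma 6.1 for subspaces to obtain $W$.
>
> (iv) Let $z$ be the projection of $\tilde z$ onto $W^\perp$, and let $y=M^\top z$. Return $(y_1,\dots,y_d)/y_D$, or $\bot$ if $y_D\le0$.

**Theorem 6.3** (Restatement of Theorem 1.5). *Algorithm $\mathcal A_{\rm RealFeasibility}$ is $(O(\varepsilon),O(\delta))$-private, and $\log^*X\le\log^*(dn\kappa/\delta)+O(1)$. On every feasible $\kappa$-balanced system, with probability $1-O(\delta)$, it violates at most*
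$$\ell+O(d\log(n/\delta)/\varepsilon)$$
*constraints. With the solver of [KMST20], this is $d^{2.5}2^{O(\log^*\kappa)}\operatorname{polylog}(dn/\delta)/\varepsilon$.*

*Proof.* The bound on $X$ follows from its definition and Lemma 6.2.

**Utility.** We may assume that the claimed loss is less than $n$ and that the three private subroutines succeed. Then $v_0\in C$, so $u_0,\dots,u_n$ are $N$-regular. The polyhedron
$$\{z:\langle u_0,z\rangle=1,\ \langle u_i,z\rangle\ge0\text{ for all }i\}$$
is nonempty. A minimal face of it is the solution set of linearly independent equations, consisting of $\langle u_0,z\rangle=1$ and equations of the form $\langle u_i,z\rangle=0$. By regularity, this face contains a point of norm at most $N$.

On the box $\|x\|_\infty\le N$ we have $|\langle\tilde u_i-X_0u_i,(x,1)\rangle|\le DN$. So the integer system is feasible. Since $\ell<n$, the point $\tilde x$ lies in the box. Consequently, all but $\ell$ rows satisfy
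$$\langle u_i,\tilde z\rangle\ge-2DN/X_0=-\eta_0.$$

With probability at least $1-n/J\ge1-\delta$, no row has $\langle u_i,\tilde z\rangle\in(\eta_j,\eta_{j+1}]$. In that case each of the rows just described is either tight or has value greater than $\eta_{j+1}$.

Apply regularity to a maximal independent set of tight rows. It shows that the projection of $\tilde z$ onto their span has norm at most $N\sqrt D\eta_j<\eta_{j+1}$. Since $W$ lies in that span, $\|z-\tilde z\|<\eta_{j+1}\le1$. Thus $\langle u_0,z\rangle>0$, and rows with value greater than $\eta_{j+1}$ remain satisfied. Tight rows that lie in $W$ hold with equality at $z$.

Finally, $\langle v_i,y\rangle$ has the same sign as $\langle u_i,z\rangle$. So the only constraints that can be violated are the $\ell$ lost in Step (ii) and those missed by $C$ or $W$.

**Privacy.** Given the earlier outputs, each step transforms every row separately and then calls a private algorithm. Apply composition.

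For the last assertion, the solver of [KMST20] has $\ell=d^{2.5}2^{O(\log^*X+\log^*d)}\operatorname{polylog}(d/\delta)/\varepsilon$. ∎

## 7 Learning Halfspaces

We use three known results.

- There is a proper $(\varepsilon,\delta)$-private PAC learner for halfspaces over $\{-X,\dots,X\}^D$ with error $\alpha$ and failure probability $\delta$. It uses $\tilde O(D^{2.5}\log^*X/(\varepsilon\alpha))$ examples [KT26].
- Running an $(\varepsilon,\delta)$-private algorithm on $m$ entries sampled with replacement from $n\ge2m$ entries is $(O(\varepsilon),O(\delta))$-private [BNSV15].
- For a realizable sample of size $\Omega((d\log(2/\alpha)+\log(1/\delta))/\alpha)$, with probability $1-\delta$, every halfspace with empirical error at most $\alpha/10$ has true error at most $\alpha$ [BEHW89].

Here $\tilde O$ hides polylogarithmic factors in $d$, $1/\alpha$, $1/\varepsilon$, $1/\delta$ and the iterated logarithm.

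**Theorem 7.1** (Restatement of Theorem 1.6). *There is a proper $(\varepsilon,\delta)$-private learner for halfspaces over $\mathbb R^d$ that uses $n=\tilde O(d^{2.5}\log^*\kappa/(\varepsilon\alpha))$ examples and has the following guarantee. For every distribution and target halfspace, its error exceeds $\alpha$ with probability at most*
$$\delta+\Pr[\text{the vectors }(x_i,1)\text{ are not }\kappa\text{-balanced}].$$

*Proof.* For labels $y_i\in\{\pm1\}$, apply Lemma 6.2 to $v_i=y_i(x_i,1)$. Signs do not affect balance. Let $u_i=Mv_i/\|Mv_i\|$, and let $\tilde u_i$ be a nearest integer vector to $2D^2Nu_i$.

Define a distribution $\mathcal D$ on labeled grid points as follows. Choose $i$ uniformly. If $v_i\notin C$, output the origin with label $+1$. Otherwise choose uniform $\zeta\in\{\pm D\}^D$ and $s\in\{\pm1\}$, and output $s(\tilde u_i+\zeta)$ with label $s$. As in [KMST20], the symmetric perturbation will let us pass back to the original points.

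Run the grid learner on samples from $\mathcal D$, with $X=3D^2N$ and error $\alpha/440$. If it returns $\{p:\langle w,p\rangle\ge\theta\}$, output $\{x:\langle M^\top w,(x,1)\rangle\ge0\}$.

**Utility.** Assume that the sample is balanced and that Lemma 6.2 succeeds. A finite realizable sample is strictly separable, so the system $\langle u_i,w^*\rangle\ge1$, over $v_i\in C$, is feasible. By regularity, a minimal face contains a solution with $\|w^*\|\le N\sqrt D$. Then
$$\langle\tilde u_i+\zeta,w^*\rangle\ge2D^2N-(D+\tfrac12)DN>0,$$
so $\mathcal D$ is realizable. With probability $1-\delta$, the grid learner therefore has error at most $\alpha/440$.

Suppose $v_i\in C$ and $\langle w,u_i\rangle\le0$. By the Paley–Zygmund inequality and symmetry, $\langle w,\zeta\rangle\le-D\|w\|/2$ with probability at least $3/32$. The rounding error has length at most $\sqrt D/2$, so in that event $\langle w,\tilde u_i+\zeta\rangle\le0$. Whatever $\theta$ is, one of the two choices of $s$ is then misclassified.

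Each such $i$ thus has conditional error at least $3/64$, so there are at most $\alpha n/20$ of them. Our choice of $n$ ensures that at most $\alpha n/20$ entries lie outside $C$. All remaining examples are classified correctly. The empirical error is at most $\alpha/10$, and the generalization bound applies.

**Privacy.** Compose Lemma 6.2 with the sampling bound, taking $n$ at least twice the sample size of the grid learner. ∎

## 8 Open Questions

Theorem 5.2 concerns algorithms that see only level sets. A solver for linear feasibility also sees the individual constraints, and we do not know whether an affine-equivariant solver can match the bound of Theorem 6.3. That theorem does show that any improvement in the dependence on $d$ for integer systems carries over to real ones, down to nearly linear loss. It would also be useful to make the reduction efficient. Our noise needs a number of bits exponential in $d$, so this calls for a smaller construction in Claim 3.1.

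## References

- [AL22] H. Ashtiani, C. Liaw. Private and polynomial time algorithms for learning Gaussians and beyond. COLT 2022.
- [ASSU23] M. Aliakbarpour, R. Silver, T. Steinke, J. Ullman. Differentially private medians and interior points for non-pathological data. arXiv:2305.13440.
- [BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. J. ACM, 1989.
- [BGSUZ21] G. Brown, M. Gaboardi, A. Smith, J. Ullman, L. Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. NeurIPS 2021.
- [BMNS19] A. Beimel, S. Moran, K. Nissim, U. Stemmer. Private center points and learning of halfspaces. COLT 2019.
- [BNS13] A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: Pure vs. approximate differential privacy. APPROX-RANDOM 2013.
- [BNSV15] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015.
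- [CC23] Z. Chen, Y. Cherapanamjeri. Statistical barriers to affine-equivariant estimation. arXiv:2310.10758.
- [CLNSS23] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Õptimal differentially private learning of thresholds and quasi-concave optimization. STOC 2023.
- [DHNV20] D. Dadush, S. Huiberts, B. Natura, L. Végh. A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. STOC 2020.
- [DL09] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC 2009.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [JS61] W. James, C. Stein. Estimation with quadratic loss. Fourth Berkeley Symposium, 1961.
- [Kes59] H. Kesten. Full Banach mean values on countable groups. Math. Scand., 1959.
- [KMMST24] H. Kaplan, Y. Mansour, S. Moran, U. Stemmer, N. Tur. On differentially private linear algebra. arXiv:2411.03087.
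- [KMST20] H. Kaplan, Y. Mansour, U. Stemmer, E. Tsfadia. Private learning of halfspaces: Simplifying the construction and reducing the sample complexity. NeurIPS 2020; arXiv:2004.07839.
- [KSS20] H. Kaplan, M. Sharir, U. Stemmer. How to find a point in the convex hull privately. arXiv:2003.13192.
- [KT26] D. Karni, E. Tsfadia. Private component-by-component learning. arXiv:2610.05102.
- [LKO22] X. Liu, W. Kong, S. Oh. Differential privacy and robust statistics in high dimensions. COLT 2022.
- [Moo79] C. Moore. Amenable subgroups of semi-simple groups and proximal flows. Israel J. Math., 1979.
- [MY26] S. Moran, C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160.
- [NTY25] K. Nissim, E. Tsfadia, C. Yan. Differentially private quasi-concave optimization: Bypassing the lower bound and application to geometric problems. arXiv:2504.19001.

## A Missing Proofs

### A.1 Proving Theorem 5.4

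We adapt the spectral argument of Kesten [Kes59]. Suppose $H$ preserves no distribution on flags. Then there are a finite set $H_0\subset H$, closed under inverses, and $\gamma>0$ such that every distribution on flags is moved by more than $\gamma$ in total variation by some member of $H_0$. Otherwise, since the space of flags is compact, a weak limit point of almost invariant distributions would be invariant.

Let $\Sigma$ consist of $H_0$ and the translations by $\pm e_1,\dots,\pm e_d$. Choose $b>0$ such that $g(R\mathbb B)\subseteq e^bR\mathbb B$ for all $g\in\Sigma$ and $R\ge1$. Given an optimizer with error $T$ at condition $V$, put
$$a=\frac{\ln V}{dT},\qquad K_t=e^{at}\mathbb B,\qquad m=\lfloor ar/b\rfloor.$$
It suffices to bound $m$ by a constant depending only on $H$. Assume $m\ge1$.

Let $\mu$ be the output law on $K$, omitting $\bot$. Its mass is between $1/2$ and 1. If $g$ is a product of at most $m$ members of $\Sigma$, then Claim 5.1 gives $g\mu(Y)\le e\mu(Y)+0.06$ for all $Y$. Hence the measure $\min(g\mu,\mu)$ has mass at least $0.44/e>1/7$.

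Let $\lambda$ be a mixture, with positive weights, of all images of $\mu$ under the countable group generated by $\Sigma$. This group acts on real $L^2(\lambda)$ by the orthogonal operators
$$U_gf=\sqrt{\frac{d(g\lambda)}{d\lambda}}\cdot(f\circ g^{-1}).$$
For $f=\sqrt{d\mu/d\lambda}$ we have $\|f\|\le1$, and $\langle U_gf,f\rangle>1/7$ for all products $g$ as above. The operator
$$P=\frac12\Big(I+\frac1{|\Sigma|}\sum_{g\in\Sigma}U_g\Big)$$
is self-adjoint and positive semidefinite, and $\langle P^mf,f\rangle>1/7$. So $\|P\|\ge7^{-1/m}>1-2/m$.

Choose a unit vector $f_1$ with $\langle Pf_1,f_1\rangle\ge1-2/m$. The average of $\|U_gf_1-f_1\|^2$ over $\Sigma$ is at most $8/m$. By Cauchy–Schwarz, the probability measure $\nu=f_1^2\lambda$ satisfies
$$d_{TV}(g\nu,\nu)\le\eta:=\sqrt{8|\Sigma|/m}\qquad\text{for all }g\in\Sigma.$$

A proper subspace $W$ misses some $e_i$. For any integer $s\geq1$, the translates $W+je_i$ with $0\le j<s$ are disjoint, and each has measure at least $\nu(W)-s\eta$. Thus $\nu(W)\le1/s+s\eta$, and optimizing $s$ gives $\nu(W)=O(\sqrt\eta)$.

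Therefore $d$ independent samples from $\nu$ are linearly independent except with probability $O(d\sqrt\eta)$. Their successive spans define a flag; in the exceptional case use $F_0$. Every member of $H_0$ moves the law of this flag by $O(d\eta+d\sqrt\eta)$. This quantity must exceed $\gamma$, which bounds $m$. ∎

### A.2 Proving Lemma 6.1

The *candidates* for $S$ are the closures of its subsets. Let $\lambda=2ne^{\varepsilon(2k+1)}/\delta$, and sample a candidate with probability proportional to
$$w(C)=e^{\varepsilon|S\cap C|}\lambda^{-\rho(C)}.$$
Let $Z$ be the total weight.

**Utility.** Suppose $C'\subsetneq C$ are candidates with $\rho(C)-\rho(C')=j$. Adding to $C'$ an entry of $S\cap C$ that it misses, and taking the closure, increases $\rho$. So $C$ is reached after at most $j$ such additions. For fixed $C'$ and $j$ there are therefore at most $n^j$ choices of $C$.

Every unstable candidate $C$ has a candidate $C'\subsetneq C$ with $|S\cap C'|\ge|S\cap C|-(2k+1)$. Hence the total weight of the unstable candidates is at most
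$$Z\,e^{\varepsilon(2k+1)}\sum_{j\ge1}(n/\lambda)^j\le\delta Z.$$

There are at most $(n+1)^h$ candidates, and $w(\operatorname{cl}(S))\ge e^{\varepsilon n}\lambda^{-h}$. So with probability $1-\delta$ the number of entries outside the output is at most
$$\frac{h\ln((n+1)\lambda)+\ln(1/\delta)}\varepsilon=O\!\left(\frac{h\log(n/\delta)}\varepsilon\right).$$

**Privacy.** A stable candidate for $S$ is also a candidate for every neighbor $S'$, and its weight changes by a factor of at most $e^\varepsilon$. The same holds with $S$ and $S'$ exchanged, so $Z\ge e^{-\varepsilon}(1-\delta)Z'$. Write $p,p'$ for the probabilities of an event under $S,S'$. Discarding the unstable candidates gives $(1-\delta)(p-\delta)\le e^{2\varepsilon}p'$, and hence $p\le e^{2\varepsilon}p'+2\delta$. ∎
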